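\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[An inverse random source problem]{Two sample paths determine the random source in a time fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an inverse problem for a time fractional diffusion equation whose source is an unknown function of time multiplied by a spatial Gaussian noise. The variance of the Fourier transform of the boundary data is known to determine the Fourier modulus of this function. We prove that two sample paths, recorded by one sensor on any finite time interval, almost surely determine the function itself on that interval up to sign, together with the order $\alpha\in(0,2)$. One sample path does not suffice. The proof rests on an exact chi-square law for a least squares problem formed from the data, and it covers fractional Brownian noise and higher dimensions. For white noise in one dimension and data error $\delta$, the optimal stability rate is shown to be $(\log\log(1/\delta)/\log(1/\delta))^{1/2}$.
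\end{abstract}

\maketitle

\section{Introduction}

Time fractional diffusion equations describe transport in media with memory, such as heterogeneous soils and viscoelastic materials. The source in such a medium is often random, and its strength has to be inferred from measurements of the solution. The usual data are moments of the solution. Exact moments require infinitely many repetitions of the experiment, so it is natural to ask how many repetitions are really needed.

Most work on inverse random source problems for these equations concerns noise in time and uses means and covariances as data \cite{NHZ,LWZ,LLZ}. For some wave problems a single realization is enough, because the expectation can be replaced by an average over long times \cite{HLO} or over high frequencies \cite{LL}. A source $F(t)\dot W_x$ with spatial noise offers no such average in any evident way, since the noise is frozen in time and each frequency is multiplied by an unknown value of $\hat F$.

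Sources of this form were studied by Gong, Li, Wang and Xu \cite{GLWX} in the model
\begin{equation}\label{model}
\begin{cases}
\partial_t^\alpha u-\partial_{xx}u=F(t)\dot W_x,\quad&(x,t)\in(0,1)\times\mathbb R_+,\\
u(x,0)=0,&x\in[0,1],\\
\partial_xu(0,t)=0,\quad u(1,t)=0,&t\in\mathbb R_+,
\end{cases}
\end{equation}
where $\partial_t^\alpha$ is the Caputo derivative and $W$ is a Brownian motion. For a known $\alpha\in(0,1)$ and $F\in H^1(\mathbb R_+)$ with $F(0)=0$, they proved that the variance of the Fourier transform of $u(0,\cdot)$ determines the Fourier modulus of $F$. They then recovered $|F|$ numerically by PhaseLift, using further experiments with masked sources. Feng, Yao, Li and Wang \cite{FYLW} extended this to multi-term diffusion-wave equations and fractional Brownian motion. Both uniqueness theorems use an ensemble average of records on the whole half-line, and neither determines the phase.

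Related results are available for deterministic sources $F(t)f(x)$. Janno and Kian \cite{JK} determine the product from the flux on a part of the boundary, and Cheng, Jin, Kian and Li \cite{CJKL} do so with two sensors on a circle. In these two theorems $\alpha$ is known and irrational, and $F$ vanishes before the observation ends. Ashurov and Yamamoto \cite{AY} determine an irrational order and the temporal factor from an observation for all positive times.

In this paper we consider \eqref{model} for $\alpha\in(0,2)$, with $\partial_tu(x,0)=0$ if $\alpha>1$, and its analogues in higher dimensions. The medium and the law of the noise are known, but the noise is not observed. The main result, Theorem \ref{thm:unique}, states that two independent sample paths of $u(0,t)$ on $(0,T)$ determine $\alpha$ and any nonzero $F\in L^1(0,T)$ up to sign. The sign is invisible because $W$ and $-W$ have the same law. The exceptional null set does not depend on $F$, $\alpha$ or $T$, and no mask, quiet period or arithmetic condition on $\alpha$ is needed. Theorem \ref{thm:one} shows that the number two is optimal. For \eqref{model} with Brownian motion and known $\alpha$, Theorems \ref{thm:stable} and \ref{thm:unstable} give matching upper and lower bounds for the stability.

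The unknown $F$ is first eliminated by the cross relation of multichannel blind identification \cite{XLTK}. This yields only the quotient of the two random transfer functions. Our main tool, Lemma \ref{lem:chi}, shows that the quotient determines both functions, including their size, up to a common sign. The phenomenon resembles the reconstruction of certain Gaussian analytic functions from their zeros by Peres and Vir\'ag \cite{PV} and by Ghosh and Peres \cite{GP}. The argument here is local and applies to every covariance of infinite rank.

Section \ref{sec:laplace} contains two lemmas on the Laplace transform, and Section \ref{sec:direct} treats the direct problem. The reconstruction formula and the uniqueness are proved in Section \ref{sec:inverse}. Section \ref{sec:stability} is devoted to the stability, and Section \ref{sec:conclusion} lists some open questions.

\section{The Laplace transform}\label{sec:laplace}

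Functions of $t$ are extended by zero to $t<0$, and $\hat f(p)=\int_0^\infty e^{-pt}f(t)dt$. For zero initial data, $\partial_t^\alpha$ becomes multiplication by the principal power $p^\alpha$. All source factors are real. We write $a\lesssim b$ for $a\le Cb$.

Let $\mathcal S$ be the class of functions $a$ which are holomorphic in some sector $|\arg p|<\vartheta$ with $\pi/2<\vartheta<\pi$, are real for $p>0$, and satisfy in this sector
\begin{equation}\label{symbol}
|a(p)|\le C_a(1+|p|)^{-\kappa},\qquad |a(p)-a_0|\le C_a|p|^\kappa
\end{equation}
for some $\kappa\in(0,1)$ and $a_0\in\mathbb R$. This class is a real algebra.

\begin{lemma}\label{lem:kernel}
Every $a\in\mathcal S$ is the Laplace transform of a real function $k[a]$ which is analytic on $(0,\infty)$ and satisfies $\|k[a]\|_{L^1(\mathbb R_+)}\le C(\vartheta,\kappa)C_a$. If $F\in L^1(0,T)$ and $F*k[a]=0$ on $(0,T)$, then $F=0$ or $a=0$.
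\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the rays $\arg p=\pm\vartheta'$, $\pi/2<\vartheta'<\vartheta$, oriented upwards, and put
\[
k(t)=\frac1{2\pi{\rm i}}\int_\Gamma e^{pt}a(p)dp.
\]
This function is real and analytic for $t>0$. The first bound in \eqref{symbol} gives $|k(t)|\lesssim C_at^{\kappa-1}$. Since $\int_\Gamma e^{pt}dp=0$, the second gives $|k(t)|\lesssim C_at^{-\kappa-1}$. By Fubini's theorem and Cauchy's formula, $\hat k=a$.

Titchmarsh's theorem \cite{T} states that if $f,g\in L^1(0,T)$ and $f*g=0$ on $(0,T)$, then $f=0$ on $(0,t_1)$ and $g=0$ on $(0,t_2)$ with $t_1+t_2\ge T$. If $F\ne0$, then $k$ therefore vanishes on an interval, and hence identically.
\end{proof}

The second lemma is used only for the stability. Given $0<T_0<T_1$, set
\[
\tau=\frac{T_1-T_0}2,\qquad K=\sqrt{T_1/\tau},\qquad R_\gamma=\{0\le\Re p\le\gamma,\ |\Im p|\le K\gamma\}.
\]

\begin{lemma}\label{lem:window}
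Let $\gamma\ge1$, and let $f\in H^1(\mathbb R;\mathbb C)$ have compact support in $[0,\infty)$ and norm at most $M$. Let $H$ be continuous on $R_\gamma$ and holomorphic inside. Assume that $|H|\le M$ on $R_\gamma$ and $|H|\le e^{-\gamma T_1}$ on the side $\Re p=\gamma$. Then, with $C=C(T_0,T_1,M)$,
\[
\|f\|_{L^2(0,T_0)}\le C\gamma^{-1/2}+\big\|e^{-\tau\omega^2/\gamma}(\hat f-H)({\rm i}\omega)\big\|_{L^2(-K\gamma,K\gamma)}.
\]
\end{lemma}

\begin{proof}
Define
\[
\phi(t)=\frac1{2\pi{\rm i}}\int_{-{\rm i}K\gamma}^{{\rm i}K\gamma}e^{pt+\tau p^2/\gamma}H(p)dp
\]
and move the contour to the other three sides of $R_\gamma$. For $0<t<T_0$, the real part of the exponent is at most $\gamma(T_1-\tau)$ on the right side and at most $-\gamma\tau$ on the horizontal sides. Thus $|\phi|\lesssim\gamma e^{-\gamma\tau}$ on $(0,T_0)$. Now apply Plancherel's identity to $f-\phi$ and use
$|1-\mathbf 1_{\{|\omega|\le K\gamma\}}e^{-\tau\omega^2/\gamma}|\lesssim|\omega|\gamma^{-1/2}$.
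\end{proof}

\section{The direct problem}\label{sec:direct}

As in \cite{GLWX,FYLW}, the mild solution is defined through the frequency domain. We need a representation of the measurement which holds path by path.

\subsection{The direct problem in the frequency domain}

Fix $\mu>0$ and let $\Lambda_\vartheta=\{\lambda:|\arg(\lambda+\mu)|<\vartheta\}$. Denote by $\mathcal M$ the space of holomorphic functions $m$ on $\mathbb C\setminus(-\infty,-\mu]$ which are real on the real axis and satisfy, for some $\kappa>0$,
\[
|m(\lambda)|\le C_\vartheta(1+|\lambda|)^{-\kappa},\qquad\lambda\in\Lambda_\vartheta,\quad\vartheta<\pi.
\]
We give $\mathcal M$ the $\sigma$-algebra generated by the point evaluations. A centered Gaussian element $m$ of $\mathcal M$ is said to have \emph{infinite rank} if the variables $m(\lambda)$, $\lambda>0$, span an infinite dimensional subspace of $L^2(\Omega)$. By Fernique's theorem, $m$ is holomorphic as an $L^2(\Omega)$-valued function. The closure of this subspace is therefore also the closed span of the values on any interval, and of the Taylor coefficients at $0$.

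\subsubsection{The interval}

Take $\mu=1$ and $z=\sqrt\lambda$. The Green function of $\lambda-\partial_{xx}$ with the boundary conditions of \eqref{model} is
\[
g_\lambda(x,y)=\frac{\cosh(z\min\{x,y\})\sinh(z(1-\max\{x,y\}))}{z\cosh z}.
\]
Let $\mathcal W=\{w\in C[0,1]:w(0)=0\}$. For $w\in\mathcal W$ we define $\int_0^1g_\lambda\,dw=-\int_0^1\partial_yg_\lambda\,w\,dy$, which agrees with the Wiener integral for Brownian motion. The mild solution has the transform $\hat F(p)\int_0^1g_{p^\alpha}(x,y)dw(y)$. At $x=0$ this equals $\hat F(p)m_w(p^\alpha)$, where the transfer function is
\begin{equation}\label{mw}
m_w(\lambda)=\frac{X_w(\lambda)}{\cosh z},\qquad X_w(\lambda)=\int_0^1\cosh(z(1-y))w(y)dy.
\end{equation}
The function $X_w$ is entire, and its $k$th Taylor coefficient is at most $\|w\|_\infty/(2k)!$ in modulus. Hence
\begin{equation}\label{Xbound}
|X_w(\lambda)|,\ |X_w'(\lambda)|\le\|w\|_\infty e^{\sqrt{|\lambda|}}.
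\end{equation}

\begin{lemma}\label{lem:interval}
The map $w\mapsto m_w$ is injective from $\mathcal W$ into $\mathcal M$, and $|m_w(\lambda)|\le C_\vartheta\|w\|_\infty(1+|\lambda|)^{-1/2}$ in $\Lambda_\vartheta$. If $W$ is a centered Gaussian element of $\mathcal W$ whose values span an infinite dimensional space, then $m_W$ has infinite rank. This includes every fractional Brownian motion.
\end{lemma}

\begin{proof}
The zeros of $\cosh\sqrt\lambda$ lie in $(-\infty,-\pi^2/4]$, and $\Re z\ge c|z|$ for large $\lambda\in\Lambda_\vartheta$. Thus $|\cosh(z(1-y))/\cosh z|\lesssim e^{-c|z|y}$ in $\Lambda_\vartheta$, which gives the bound. The Taylor coefficients of $X_w$ are nonzero multiples of $\int_0^1(1-y)^{2k}w(y)dy$, and the polynomials in $(1-y)^2$ are dense in $C[0,1]$. This proves the injectivity. It also shows that the closed span of the values of $m_W$ contains $\int_0^1\phi W dy$ for every continuous $\phi$, and hence every $W_y$.
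\end{proof}

\subsubsection{Higher dimensions}

Let $D\subset\mathbb R^d$ be open, and consider
\begin{equation}\label{model2}
\partial_t^\alpha u+Au=F(t)\sigma(x)\dot W_x
\end{equation}
with zero initial data. Here $A\ge2\mu$ is self-adjoint on the real space $L^2(D)$, $\sigma\in L^\infty(D)$, and $\dot W$ is white noise. The sensor records $\ell(u(\cdot,t))$, where $\ell(v)=(A^\theta v,b)$ with $b\in L^2(D)$ and $0\le\theta<1$. The transform of the measurement is $\hat F(p)m(p^\alpha)$, where
\[
m(\lambda)=\int_D\sigma g_\lambda\,dW,\qquad g_\lambda=A^\theta(\lambda+A)^{-1}b.
\]

\begin{lemma}\label{lem:domain}
The function $m$ has a version in $\mathcal M$. It has infinite rank in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma=1$, and $b$ is not a finite sum of eigenfunctions of $A$;
\item[(ii)] $D$ is a smooth bounded domain, $d\le3$, $A=-\Delta$ with the Dirichlet condition, $\ell(v)=v(x_0)$ with $x_0\in D$, and $\sigma\ne0$ a.e. on a nonempty open set $O\subset D$.
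\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=1-\theta$. On each sector $|\arg(\lambda+3\mu/2)|<\vartheta'<\pi$, the spectral theorem gives $\|g_\lambda\|\lesssim(1+|\lambda|)^{-\kappa}$. Expand $\dot W$ in an orthonormal basis. The resulting series for $m$ has independent centered terms, whose second moments are summable in the space of holomorphic functions on the sector that are square integrable with weight $(1+|\lambda|)^{\kappa-2}$. It therefore converges almost surely in this space. The mean value inequality on discs of radius $c(1+|\lambda|)$ gives $|m(\lambda)|\lesssim(1+|\lambda|)^{-\kappa/2}$ in $\Lambda_\vartheta$ for $\vartheta<\vartheta'$. Letting $\vartheta'\to\pi$ along a sequence proves the first claim.

Suppose that $\sum_ic_i\sigma g_{\lambda_i}=0$ is a nontrivial finite relation with distinct $\lambda_i>0$. In case (i), the spectral measure of $b$ is then carried by the finite zero set of $s\mapsto\sum_ic_i/(\lambda_i+s)$, a contradiction. In case (ii), $\ell$ has the required form for $d/4<\theta<1$, and $g_\lambda$ is the positive Green function with pole $x_0$. Applying $\prod_{i\ne j}(\Delta-\lambda_i)$ in $O\setminus\{x_0\}$ gives $c_j=0$ for each $j$, again a contradiction. The It\^o isometry now shows that the rank is infinite.
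\end{proof}

\subsection{The direct problem in the time domain}

\begin{theorem}\label{thm:direct}
Let $m\in\mathcal M$ and $\alpha\in(0,2)$. Then $m(p^\alpha)$ belongs to $\mathcal S$. With $k_{\alpha,m}=k[m(p^\alpha)]$, the measurement is
\begin{equation}\label{data}
y=F*k_{\alpha,m}.
\end{equation}
For \eqref{model} we have $\|k_{\alpha,m_w}\|_{L^1(\mathbb R_+)}\le C_\alpha\|w\|_\infty$.
\end{theorem}

\begin{proof}
Choose $\vartheta\in(\pi/2,\pi)$ with $\alpha\vartheta<\pi$. Then $p^\alpha\in\Lambda_{\alpha\vartheta}$ for $|\arg p|<\vartheta$, and $|m(\lambda)-m(0)|\lesssim\min\{1,|\lambda|\}$ in $\Lambda_{\alpha\vartheta}$. This gives \eqref{symbol}. The rest follows from Lemmas \ref{lem:kernel} and \ref{lem:interval} and the injectivity of the Laplace transform.
\end{proof}

On $(0,T)$, the convolution \eqref{data} involves only $F|_{(0,T)}$. It thus defines the measurement for every $F\in L^1(0,T)$.

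\section{The inverse problem}\label{sec:inverse}

Throughout this section, $m$ is a centered Gaussian element of $\mathcal M$ of infinite rank, and $m_1,m_2,\dots$ are independent copies of it.

\subsection{The reconstruction of $\hat F^2$}

We identify $\mathbb R^n$ with the ring $\mathbb R[h]/(h^n)$ of truncated power series. An element $f$ is invertible exactly when its constant term $f(0)$ is nonzero. For a positive definite matrix $\Sigma$, put $|a|_\Sigma^2=a^\top\Sigma^{-1}a$ and
\[
S_\Sigma(a_1,\dots,a_N)=\min\Big\{\sum_{j=1}^N|qa_j|_\Sigma^2:\ q\in\mathbb R^n,\ q(0)=1\Big\}.
\]
This is a linear least squares problem. If $f(0)\ne0$, the substitution $q\mapsto qf/f(0)$ shows that
\begin{equation}\label{equivariance}
S_\Sigma(fa_1,\dots,fa_N)=f(0)^2S_\Sigma(a_1,\dots,a_N).
\end{equation}
The next proof uses a change of variables of the kind familiar from the Blaschke--Petkantschin formula.

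\begin{lemma}\label{lem:chi}
If $a_1,\dots,a_N$ are independent centered Gaussian vectors with covariance $\Sigma$, then $S_\Sigma(a_1,\dots,a_N)$ has the chi-square distribution with $(N-1)n+1$ degrees of freedom.
\end{lemma}

\begin{proof}
Almost surely $x=a_1$ is invertible. Let $\rho_j=a_j/x$, so that $\rho_1=1$. Multiplication by $x$ is a triangular matrix with diagonal entries $x(0)$. Hence the map $(x,\rho_2,\dots,\rho_N)\mapsto(a_1,\dots,a_N)$ has Jacobian $|x(0)|^{(N-1)n}$. The conditional density of $x$ given $\rho$ is therefore proportional to
\[
|x(0)|^{(N-1)n}e^{-B_\rho(x)/2},\qquad B_\rho(x)=\sum_{j=1}^N|\rho_jx|_\Sigma^2.
\]
The quadratic form $B_\rho$ is positive definite. Let $b_\rho>0$ be its minimum on the hyperplane $x(0)=1$. Completing the square and integrating out the other $n-1$ coordinates, we find that the conditional density of $s=x(0)$ is proportional to $|s|^{(N-1)n}e^{-b_\rho s^2/2}$. Thus $b_\rho x(0)^2$ has the asserted distribution for every $\rho$. Finally, $b_\rho=S_\Sigma(\rho_1,\dots,\rho_N)$, so $b_\rho x(0)^2=S_\Sigma(a_1,\dots,a_N)$ by \eqref{equivariance}.
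\end{proof}

Let $\Sigma_n(\lambda)$ be the covariance of the first $n$ Taylor coefficients of $m$ at $\lambda>0$. We call $\lambda$ \emph{regular} if all these matrices are positive definite.

\begin{lemma}\label{lem:regular}
All but countably many $\lambda>0$ are regular.
\end{lemma}

\begin{proof}
Each $\det\Sigma_n$ is real analytic, so it suffices to show that none vanishes identically. Otherwise let $n$ be the first index for which this happens. Then $n\ge2$, and on an interval where $\det\Sigma_{n-1}\ne0$ we have
\[
m^{(n-1)}(\lambda)=\sum_{k=0}^{n-2}c_k(\lambda)m^{(k)}(\lambda)\quad\text{in }L^2(\Omega)
\]
with deterministic analytic coefficients. By uniqueness for this linear differential equation, the values of $m$ on the interval lie in the span of $n-1$ initial values. This contradicts the infinite rank.
\end{proof}

For regular $\lambda$, let $S_{n,\lambda}(f_1,\dots,f_N)$ denote $S_{\Sigma_n(\lambda)}$ applied to the truncated Taylor series of $f_1,\dots,f_N$ at $\lambda$. Lemma \ref{lem:chi} gives $\mathbb E|S_{n,\lambda}(m_1,m_2)-n|^4\lesssim n^2$. By the Borel--Cantelli lemma,
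\begin{equation}\label{lln}
\lim_{n\to\infty}n^{-1}S_{n,\lambda}(m_1,m_2)=1\quad\text{almost surely}.
\end{equation}
For data on the half-line this yields an explicit formula.

\begin{theorem}\label{thm:formula}
Let $F\in L^2(\mathbb R_+)$, $y_j=F*k_{\alpha,m_j}$ and $Y_j(\lambda)=\hat y_j(\lambda^{1/\alpha})$. Let $p>0$ be such that $\lambda=p^\alpha$ is regular and $\hat F(p)\ne0$. Then $S_{n,\lambda}(Y_1,\dots,Y_N)/\hat F(p)^2$ has the distribution $\chi^2_{(N-1)n+1}$, and almost surely
\[
\hat F(p)^2=\lim_{n\to\infty}n^{-1}S_{n,\lambda}(Y_1,Y_2).
\]
\end{theorem}

\begin{proof}
Since $Y_j(\lambda)=\hat F(\lambda^{1/\alpha})m_j(\lambda)$, this follows from \eqref{equivariance}, Lemma \ref{lem:chi} and \eqref{lln}.
\end{proof}

For $n=1$ the statistic is $\sum_j\hat y_j(p)^2/\mathbb E[m(\lambda)^2]$. Divided by $N$, this is the empirical form of the variance formula of \cite{GLWX} at a real Laplace frequency. Theorem \ref{thm:formula} shows that derivatives can take the place of samples as soon as $N\ge2$.

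\subsection{Uniqueness}

\begin{theorem}\label{thm:unique}
There is a measurable set $\mathcal E\subset\mathcal M^2$, of probability one for the law of two independent copies of $m$, with the following property. Let $(m_1,m_2),(\tilde m_1,\tilde m_2)\in\mathcal E$, $\alpha,\tilde\alpha\in(0,2)$, $T>0$, and $F,G\in L^1(0,T)$ with $F\ne0$. If
\begin{equation}\label{same}
F*k_{\alpha,m_j}=G*k_{\tilde\alpha,\tilde m_j}\quad\text{on }(0,T),\qquad j=1,2,
\end{equation}
then $\tilde\alpha=\alpha$ and $(G,\tilde m_1,\tilde m_2)=\pm(F,m_1,m_2)$.
\end{theorem}

\begin{proof}
Let $c_k$ be the Taylor coefficients of $m$ at $0$, and let $c_{j,k}$ be those of $m_j$. Let $k_0$ be the first index with $c_{k_0}\ne0$ in $L^2(\Omega)$. Let $k_1>k_0$ be the first index for which $c_{k_1}$ is not a deterministic multiple of $c_{k_0}$. Both exist because the rank is infinite. Almost surely $c_{1,k_0}\ne0$ and
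\[
c_{1,k_0}m_2(\lambda)-c_{2,k_0}m_1(\lambda)=(c_{1,k_0}c_{2,k_1}-c_{2,k_0}c_{1,k_1})\lambda^{k_1}+O(\lambda^{k_1+1}).
\]
The determinant on the right is almost surely nonzero, since its four entries have a joint density. With the deterministic integer $\nu=k_1-k_0\ge1$, we obtain
\begin{equation}\label{order}
\frac{m_2(\lambda)}{m_1(\lambda)}=d_0+d_1\lambda^\nu+O(\lambda^{\nu+1}),\qquad d_1\ne0.
\end{equation}
Choose distinct regular points $\lambda_i\in[1,2]$, $i\in\mathbb N$. Let $\mathcal E$ be the set of pairs which satisfy \eqref{order}, and for which $m_1(\lambda_i)\ne0$ and the limit \eqref{lln} holds at every $\lambda_i$. It has probability one.

Now assume \eqref{same}, and write $k_j,\tilde k_j$ for the kernels. Convolving the first equation with $\tilde k_2$, the second with $\tilde k_1$, and subtracting gives
\[
F*(k_1*\tilde k_2-k_2*\tilde k_1)=0\quad\text{on }(0,T).
\]
Since $\mathcal S$ is an algebra, Lemma \ref{lem:kernel} yields
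\[
m_1(p^\alpha)\tilde m_2(p^{\tilde\alpha})=m_2(p^\alpha)\tilde m_1(p^{\tilde\alpha}),\qquad p>0.
\]
Letting $p\to0$ and using \eqref{order} for both pairs, we get $\alpha\nu=\tilde\alpha\nu$. Hence $\tilde\alpha=\alpha$, and $\tilde m_j=fm_j$ for $j=1,2$, where $f=\tilde m_1/m_1$. By \eqref{equivariance},
\[
S_{n,\lambda_i}(\tilde m_1,\tilde m_2)=f(\lambda_i)^2S_{n,\lambda_i}(m_1,m_2).
\]
Dividing by $n$ and passing to the limit gives $f(\lambda_i)^2=1$ for all $i$. By the identity theorem, $f$ is one of the constants $\pm1$. Thus $(F\mp G)*k_1=0$ on $(0,T)$, and Lemma \ref{lem:kernel} gives $G=\pm F$.
\end{proof}

By Lemmas \ref{lem:interval} and \ref{lem:domain}, the theorem applies to \eqref{model} with any fractional Brownian motion, and to \eqref{model2} in cases (i) and (ii). For \eqref{model}, the two unobserved noise paths are determined as well, up to the same sign.

\begin{remark}
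The rank condition is necessary. If the rank is finite, then $m$ and $2m$ have equivalent laws. Every set of probability one then contains some pair together with its double, and with these pairs $F$ and $F/2$ give the same data.
\end{remark}

\begin{remark}
The theorem also holds for the multi-term operator $\sum_k\partial_t^{\alpha_k}$ of \cite{FYLW} with known orders $\alpha_k\in(0,2)$. If $\vartheta\max_k\alpha_k<\pi$ and $|\arg p|<\vartheta$, all terms of $s(p)=\sum_kp^{\alpha_k}$ lie in a cone of opening $\vartheta\max_k\alpha_k$ bounded by the positive axis. Hence $|s(p)|$ is comparable to $\sum_k|p|^{\alpha_k}$ and $m(s(p))\in\mathcal S$. The proof applies with $s(p)$ in place of $p^\alpha$, omitting the identification of the order.
\end{remark}

\subsection{Nonuniqueness for one sample path}

One path is insufficient even if it is observed for all time and $\alpha$ is known.

\begin{theorem}\label{thm:one}
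Let $\alpha\in(0,2)$, $T>0$ and $\eta>0$, and let $\Psi:L^2(\mathbb R_+)\to L^2(0,T)$ be Borel measurable. There is a deterministic smooth $F\in H^1(\mathbb R_+)$, vanishing near $t=0$, such that
\[
\mathbb P\big(\Psi(F*k_{\alpha,m})\in\{F|_{(0,T)},-F|_{(0,T)}\}\big)\le\eta.
\]
\end{theorem}

\begin{proof}
Take an integer $n\ge\max\{2,1/\eta\}$ and a nonzero $\varphi\in C_c^\infty(0,T)$. With $a_j(p)=m_j(p^\alpha)$, $j=1,\dots,n$, define
\[
F_i=\varphi*k\Big[\prod_{j\ne i}a_j\Big],\qquad y=\varphi*k\Big[\prod_{j}a_j\Big].
\]
Each $F_i$ has the stated regularity, and $y=F_i*k_{\alpha,m_i}$ for every $i$. Almost surely the $a_j$ are nonzero and $a_i\ne\pm a_j$ for $i\ne j$. Lemma \ref{lem:kernel} then gives $F_i\ne\pm F_j$ on $(0,T)$. The $n$ events $\{\Psi(y)=\pm F_i|_{(0,T)}\}$ are thus almost surely disjoint, and by symmetry each has probability at most $1/n$. Since $F_1$ is independent of $m_1$, Fubini's theorem provides a realization of $F_1$ with the required property.
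\end{proof}

\section{Stability and instability}\label{sec:stability}

We now consider \eqref{model} with Brownian motion and a known $\alpha\in(0,2)$. Write $k_w=k_{\alpha,m_w}$, fix $0<T_0<T$, and let
\[
\mathcal F=\{F\in H^1(0,T):F(0)=0,\ \|F\|_{H^1(0,T)}\le1\}.
\]
Equip $\mathcal W^N$ with the product Wiener measure. For a Borel set $\mathcal E\subset\mathcal W^N$, define the modulus of continuity
\[
\Phi(\delta,\mathcal E)=\sup\,\min_\pm\|F\pm G\|_{L^2(0,T_0)},
\]
where the supremum is over all $F,G\in\mathcal F$ and $w,\tilde w\in\mathcal E$ with
\begin{equation}\label{close}
\|F*k_{w_j}-G*k_{\tilde w_j}\|_{L^2(0,T)}\le\delta,\qquad j=1,\dots,N.
\end{equation}
We set $L=\log(1/\delta)$ and $\varepsilon(\delta)=(\log L/L)^{1/2}$.

\subsection{Typical pairs of paths}

In this section $\Sigma_n$ is the covariance of the first $n$ Taylor coefficients of $X_W$ at $0$, and $S_n=S_{\Sigma_n}$ acts on Taylor series at $0$. Integration by parts in \eqref{mw} gives
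\[
X_W(\lambda)=\int_0^1\psi_\lambda(1-y)dW_y,\qquad\psi_\lambda(x)=\sum_{k\ge0}\frac{\lambda^kx^{2k+1}}{(2k+1)!}.
\]
Let $v(\lambda)=(\mathbb E|X_W(\lambda)|^2)^{1/2}>0$.

\begin{lemma}\label{lem:sigma}
For $n\ge2$ we have $\|\Sigma_n\|\le1$ and $\|\Sigma_n^{-1}\|\le e^{Cn\log n}$.
\end{lemma}

\begin{proof}
We have $c^\top\Sigma_nc=\|P\|^2_{L^2(0,1)}$, where $P(x)=\sum_{k<n}c_kx^{2k+1}/(2k+1)!$. In particular the trace of $\Sigma_n$ is less than one. The orthonormal Legendre polynomials on $(0,1)$ of degree at most $2n$ have coefficients bounded by $C^n$. Expanding $P$ in them gives $|c_k|\le C^n(2n)!\,\|P\|_{L^2(0,1)}$ with a larger $C$.
\end{proof}

For $w\in\mathcal W^2$, write $X_j=X_{w_j}$ and $|X|^2=|X_1|^2+|X_2|^2$.

\begin{lemma}\label{lem:typical}
For every $\eta\in(0,1)$ there are $B,r_0\ge1$ such that, for each $r\ge r_0$ and $n\ge2$, the following hold together with probability at least $1-\eta$:
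\begin{enumerate}
\item[(a)] $\|w_1\|_\infty,\|w_2\|_\infty\le B$ and $|X_1(0)|\ge1/B$;
\item[(b)] $|S_n(X_1,X_2)^{1/2}-\sqrt n|\le B$;
\item[(c)] the mean of $(|X|/v)^3+(v/|X|)^{3/2}$ over $|\lambda|=r$ is at most $B$;
\item[(d)] $|X(\lambda)|\ge e^{-10\sqrt r}$ for $|\lambda|\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:chi} gives $\mathbb E(S_n^{1/2}-\sqrt n)^2\le\mathbb E(S_n-n)^2/n\le5$. At each $\lambda$, either the real or the imaginary parts of $X_1,X_2$ are two independent Gaussian variables of variance at least $v^2/2$. The function in (c) therefore has bounded expectation. Hence (a)--(c) hold with probability at least $1-\eta/2$ for some $B$ independent of $r$ and $n$.

For (d), let $x_*=c(1+|\lambda|)^{-1/2}$ with a small absolute constant $c$. Since $|\Im\lambda^k|\le k|\lambda|^{k-1}|\Im\lambda|$, on $(0,x_*)$ we have
\[
\Re\psi_\lambda(x)=x(1+O(c^2)),\qquad\Im\psi_\lambda(x)=\tfrac16(\Im\lambda)x^3(1+O(c^2)).
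\]
By the linear independence of $x$ and $x^3$ and scaling, the covariance of $(\Re X_1,\Im X_1)$ dominates a fixed positive multiple of ${\rm diag}(x_*^3,x_*^7|\Im\lambda|^2)$. This vector is thus distributed as a Gaussian vector with that diagonal covariance plus an independent one. Consequently,
\[
\mathbb P(|X_1(\lambda)|\le2\epsilon)\lesssim\frac{\epsilon}{x_*^{3/2}}\min\Big\{1,\frac{\epsilon}{x_*^{7/2}|\Im\lambda|}\Big\}\lesssim\frac{\epsilon^{5/4}(1+|\lambda|)^2}{|\Im\lambda|^{1/4}}.
\]
As $X_1$ and $X_2$ are independent, the set $\{|\lambda|\le3r:|X(\lambda)|\le2\epsilon\}$ has expected area $O(r^6\epsilon^{5/2})$. Take $\epsilon=e^{-10\sqrt r}$. If (a) holds and (d) fails, then by \eqref{Xbound} this set contains a disc of radius $\epsilon e^{-2\sqrt r}/(2B)$. By Markov's inequality, this event has probability $O(B^2r^6e^{-\sqrt r})$, which is less than $\eta/2$ for large $r$.
\end{proof}

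\subsection{Stability}

\begin{theorem}\label{thm:stable}
For every $\eta\in(0,1)$ there are $C,\delta_0>0$, depending only on $\eta,\alpha,T_0,T$, such that for each $\delta<\delta_0$ there is a Borel set $\mathcal E_\delta\subset\mathcal W^2$ of probability at least $1-\eta$ with
\[
\Phi(\delta,\mathcal E_\delta)\le C\varepsilon(\delta).
\]
\end{theorem}

\begin{proof}
Fix $\beta$ with $\max\{1,\alpha\}<\beta<2$, and put
\[
r=L^\beta,\qquad n=\lfloor c_*L/\log L\rfloor,\qquad T_1=(T_0+T)/2.
\]
The constant $c_*>0$ is chosen in Step 3 and plays no role before. Let $\mathcal E_\delta$ be the set defined by (a)--(d). We always assume that $\delta$ is small. Since $\beta<2$, factors $e^{C\sqrt r}$ and $L^C$ are $\delta^{-o(1)}$. Since $\beta>\alpha$, we have $|p^\alpha|\le r/2$ whenever $|p|\lesssim L$.

Assume \eqref{close}, and write $\tilde X_j=X_{\tilde w_j}$. There is nothing to prove if both $F$ and $G$ have norm at most $\varepsilon(\delta)$ in $L^2(0,T_0)$. By symmetry we may thus assume $\|F\|_{L^2(0,T_0)}>\varepsilon(\delta)$. Extend $F$ and $G$ to $(0,2T)$ by even reflection about $T$, and by zero elsewhere. The extensions are bounded in $H^1(\mathbb R)$, and their transforms are bounded for $\Re p\ge0$. By Theorem \ref{thm:direct}, the differences in \eqref{close} are bounded in $L^1(\mathbb R_+)$. Splitting their Laplace integrals at $T$ and multiplying by $\cosh(p^{\alpha/2})$ gives
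\begin{equation}\label{residual}
|\hat F(p)X_j(p^\alpha)-\hat G(p)\tilde X_j(p^\alpha)|\lesssim e^{\sqrt r}(\delta+e^{-T\Re p})
\end{equation}
for $\Re p\ge0$ and $|p^\alpha|\le r$.

\emph{Step 1: the cross relation.} Let $Z=X_1\tilde X_2-X_2\tilde X_1$. We claim that, for some fixed $c_1\in(0,1/2)$,
\begin{equation}\label{Zsmall}
|Z(\lambda)|\le\delta^{2c_1},\qquad|\lambda|\le2r.
\end{equation}
Apply Lemma \ref{lem:window} with $f=F$, $H=\hat F$ and $\gamma=L/T$. Its conclusion fails, because $\sqrt L\,\varepsilon(\delta)\to\infty$. Hence there is a point $p_0$ on the right side of $R_\gamma$ with $|\hat F(p_0)|>\delta^{T_1/T}$.

Put $c_0=(1-T_1/T)/2$ and $J=\lfloor c_0L/(10\log L)\rfloor$. By the maximum principle, for $i=1,\dots,J$ there is a point $p_i$ with $|p_i-p_0|=i/J$ and $|\hat F(p_i)|>\delta^{T_1/T}$. Let $\lambda_i=p_i^\alpha$. The identity
\[
\hat FZ=(\hat FX_1-\hat G\tilde X_1)\tilde X_2-(\hat FX_2-\hat G\tilde X_2)\tilde X_1,
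\]
together with \eqref{residual} and \eqref{Xbound}, gives $|Z(\lambda_i)|\le\delta^{c_0}$. For $i\ne j$ we have $|p_i-p_j|\ge1/J$ and $\lambda_i-\lambda_j=\alpha p_0^{\alpha-1}(p_i-p_j)(1+O(1/L))$, so $|\lambda_i-\lambda_j|\ge L^{-2}$. Hermite's interpolation formula reads
\[
Z(\lambda)=\sum_{i=1}^JZ(\lambda_i)\prod_{j\ne i}\frac{\lambda-\lambda_j}{\lambda_i-\lambda_j}+\frac1{2\pi{\rm i}}\oint_{|\zeta|=J^2}\frac{Z(\zeta)}{\zeta-\lambda}\prod_{j=1}^J\frac{\lambda-\lambda_j}{\zeta-\lambda_j}\,d\zeta.
\]
Here $r=o(J^2)$, and $|Z(\zeta)|\le2B^2e^{2J}$ on the contour. For $|\lambda|\le2r$ it follows that
\[
|Z(\lambda)|\le J\delta^{c_0}(3rL^2)^J+C(6e^2r/J^2)^J\le\delta^{c_0}L^{5J}+CL^{-(2-\beta)J/2}.
\]
Since $J\log L=(c_0/10+o(1))L$, this proves \eqref{Zsmall}.

\emph{Step 2: an approximate common factor.} On $|\lambda|\le2r$ define
\[
Q_0=\frac{\overline{X_1}\tilde X_1+\overline{X_2}\tilde X_2}{|X|^2}.
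\]
Direct computation gives
\begin{gather*}
\tilde X_1-Q_0X_1=-\frac{\overline{X_2}Z}{|X|^2},\qquad\tilde X_2-Q_0X_2=\frac{\overline{X_1}Z}{|X|^2},\\
\bar\partial Q_0=\frac1{|X|^2}\sum_{j=1}^2\overline{X_j'}\,(\tilde X_j-Q_0X_j).
\end{gather*}
By (d), \eqref{Xbound} and \eqref{Zsmall}, all three are at most $\delta^{2c_1-o(1)}$ in modulus. Let $Q$ be the Cauchy integral of $Q_0$ over $|\lambda|=2r$. It is holomorphic in the disc, and the Cauchy--Pompeiu formula gives $|Q-Q_0|\lesssim r\sup|\bar\partial Q_0|$. Hence
\begin{equation}\label{factor}
|Q-Q_0|\le\delta^{c_1},\qquad|\tilde X_j-QX_j|\le\delta^{c_1},\qquad|\lambda|<2r.
\end{equation}
Since $|Q_0|\le(|\tilde X|/v)(v/|X|)$, H\"older's inequality and (c) show that the mean of $|Q|$ over $|\lambda|=r$ is at most $B+1$. Cauchy's formula now yields
\begin{equation}\label{Qflat}
|Q(\lambda)|\lesssim1,\qquad|Q(\lambda)-Q(0)|\lesssim|\lambda|/r,\qquad|\lambda|\le r/2.
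\end{equation}

\emph{Step 3: the size of the factor.} We work in $\mathbb R[h]/(h^n)$ with Taylor series at $0$. Let $f=\tilde X_1/X_1$ and $s=f(0)$. Then $s$ is real, $0<|s|\le B^2$, and $|Q(0)-s|\le B\delta^{c_1}$ by \eqref{factor}. The pairs $(\tilde X_1,\tilde X_2)$ and $(fX_1,fX_2)$ have the same first entry, and their second entries differ by $Z/X_1$.

The sum $\|\cdot\|_1$ of the absolute values of the coefficients is a submultiplicative norm. We have $\|X_1\|_1\le2B$ and
\[
\frac1{X_1}=\frac1{X_1(0)}\sum_{k<n}\Big(1-\frac{X_1}{X_1(0)}\Big)^k.
\]
Thus $\|1/X_1\|_1\le C^n$, and likewise $\|1/\tilde X_1\|_1\le C^n$. Cauchy's estimates and \eqref{Zsmall} give $\|Z\|_1\le2\delta^{2c_1}$.

Let $q$ be a minimizer in the definition of $S_n$ for either of the two pairs. Both minima are $O(n)$ by (b) and \eqref{equivariance}. Since $\|\Sigma_n\|\le1$, we get $\|q\tilde X_1\|_1\lesssim n$, and therefore $\|q\|_1\le C^n$. By Lemma \ref{lem:sigma},
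\[
|qZ/X_1|_{\Sigma_n}\le e^{Cn\log n}\delta^{2c_1}\le1
\]
if $c_*$ is small enough. Inserting each minimizer into the other minimization problem, we obtain
\[
\big|\,|s|S_n(X_1,X_2)^{1/2}-S_n(\tilde X_1,\tilde X_2)^{1/2}\big|\le1.
\]
By (b), $||s|-1|\lesssim n^{-1/2}$. Hence
\begin{equation}\label{Qsign}
\min_\pm|Q(0)\pm1|\lesssim\varepsilon(\delta).
\end{equation}

\emph{Step 4: return to the time domain.} Let $\gamma=c_1L/T$ and $H(p)=\hat F(p)-Q(p^\alpha)\hat G(p)$. By \eqref{Qflat}, $H$ is bounded on $R_\gamma$. On the right side of $R_\gamma$, the estimates \eqref{residual}, \eqref{factor} and (d) give $|H|\le\delta^{c_1-o(1)}\le e^{-\gamma T_1}$. Apply Lemma \ref{lem:window} to $F-Q(0)G$ and this $H$. Using \eqref{Qflat} and $|\omega|^\alpha e^{-\tau\omega^2/\gamma}\lesssim\sqrt\gamma\,(1+|\omega|)$, we find
\[
\|F-Q(0)G\|_{L^2(0,T_0)}\lesssim L^{-1/2}+\frac{\sqrt L}{r}\|G\|_{H^1(\mathbb R)}\lesssim L^{-1/2}.
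\]
Together with \eqref{Qsign}, this completes the proof.
\end{proof}

Suppose that $F\in\mathcal F$ and that the two records are known up to errors of norm $\delta/2$. With probability at least $1-\eta$, some $(G,\tilde w)\in\mathcal F\times\mathcal E_\delta$ fits them within $\delta/2$, and every such $G$ is within $C\varepsilon(\delta)$ of $F$ or $-F$ in $L^2(0,T_0)$.

\subsection{Instability}

No fixed number of paths gives a better rate. The proof is a form of Le Cam's two-point method.

\begin{theorem}\label{thm:unstable}
For every $N\ge1$ there are $c,\delta_0>0$ such that $\Phi(\delta,\mathcal E)\ge c\,\varepsilon(\delta)$ for all $\delta<\delta_0$ and all Borel sets $\mathcal E\subset\mathcal W^N$ of probability at least $3/4$.
\end{theorem}

\begin{proof}
Fix $\theta\in(\alpha/2,1)$. The function $e^{-p^\theta}$ belongs to $\mathcal S$ and decays rapidly on the imaginary axis. Its kernel thus lies in $H^1(\mathbb R)$ and vanishes at $0$. Let $F$ be a positive multiple of this kernel with $2F|_{(0,T)}\in\mathcal F$. By analyticity, $\|F\|_{L^2(0,T_0)}>0$.

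Let $\xi_k(w)$ be the Taylor coefficients of $X_w$ at $0$. Then
\[
F*k_w=\sum_{k\ge0}\xi_k(w)\phi_k,\qquad\hat\phi_k({\rm i}\omega)=\frac{({\rm i}\omega)^{\alpha k}\hat F({\rm i}\omega)}{\cosh(({\rm i}\omega)^{\alpha/2})}.
\]
The denominator is bounded away from zero, so $\|\phi_k\|_{L^2}\le C^kk^{\alpha k/\theta}$ for $k\ge1$. Recall that $|\xi_k(w)|\le\|w\|_\infty/(2k)!$ and $\alpha/\theta<2$. For $n=\lceil C_1L/\log L\rceil$ with $C_1$ large, it follows that
\begin{equation}\label{tail}
\Big\|\sum_{k\ge n}\xi_k(w)\phi_k\Big\|_{L^2}\le e^{-cn\log n}\|w\|_\infty\le\delta^2\|w\|_\infty.
\end{equation}

For small $\delta$, choose a compact set $\mathcal E'\subset\mathcal E$ of probability at least $2/3$ on which all $\|w_j\|_\infty\le1/(3\delta)$. Let $\Pi w=(\xi_k(w_j))_{k<n,\,j\le N}\in\mathbb R^{Nn}$, let $\mathsf P$ be its nondegenerate Gaussian law, and put $V=\Pi\mathcal E'$. Then $\mathsf P(V)\ge2/3$. Set $s=(Nn)^{-1/2}/4$. The dilate of $\mathsf P$ by $1+s$ has relative entropy
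\[
Nn\big(s+s^2/2-\log(1+s)\big)\le Nns^2=1/16
\]
with respect to $\mathsf P$. By Pinsker's inequality the two measures differ by less than $1/4$ on every set, so $\mathsf P((1+s)V)>1/3$. Hence $V$ meets $(1+s)V$, and there are $w,\tilde w\in\mathcal E'$ with $\Pi w=(1+s)\Pi\tilde w$.

Take $G=(1+s)F$, whose restriction to $(0,T)$ lies in $\mathcal F$. The terms with $k<n$ cancel in $F*k_{w_j}-G*k_{\tilde w_j}$, so \eqref{tail} implies \eqref{close}. On the other hand,
\[
\min_\pm\|F\pm G\|_{L^2(0,T_0)}=s\|F\|_{L^2(0,T_0)}\ge c\,\varepsilon(\delta).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a source driven by spatial Gaussian noise of infinite rank, two sample paths at one sensor determine the fractional order and the temporal factor up to sign, and one path does not. No phase retrieval step is needed. The uniqueness theorem covers fractional Brownian motion, higher dimensions and orders in $(1,2)$, three extensions raised in \cite{GLWX}. For the original model with white noise, the optimal stability rate is $(\log\log(1/\delta)/\log(1/\delta))^{1/2}$ for every fixed number $N\ge2$ of paths.

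Several questions remain. The stability estimate is proved only in one dimension, for known $\alpha$, and on $(0,T_0)$ with $T_0<T$. We have not determined the optimal rate when the number of paths grows as $\delta\to0$. The formula in Theorem \ref{thm:formula} involves ill-conditioned matrices, and its numerical regularization has not been studied here.

\begin{thebibliography}{99}

\bibitem{AY} R. Ashurov and M. Yamamoto, Uniqueness in determining the temporal source factor and the fractional order with an unknown initial value, arXiv:2609.30794.

\bibitem{CJKL} X. Cheng, B. Jin, Y. Kian, and Z. Li, Recovery of a source of anomalous diffusion from space-time sparse data, arXiv:2610.33896.

\bibitem{FYLW} X. Feng, Q. Yao, P. Li, and X. Wang, An inverse source problem for the stochastic multi-term time-fractional diffusion-wave equation, arXiv:2311.01170.

\bibitem{GP} S. Ghosh and Y. Peres, Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues, Duke Math. J., 166 (2017), 1789--1858.

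\bibitem{GLWX} Y. Gong, P. Li, X. Wang, and X. Xu, Numerical solution of an inverse random source problem for the time fractional diffusion equation via PhaseLift, Inverse Problems, 37 (2021), 045001.

\bibitem{HLO} T. Helin, M. Lassas, and L. Oksanen, Inverse problem for the wave equation with a white noise source, arXiv:1308.4879.

\bibitem{JK} J. Janno and Y. Kian, Inverse source problem with a posteriori boundary measurement for fractional diffusion equations, Math. Methods Appl. Sci., 46 (2023), 15868--15882.

\bibitem{LLZ} M. Lassas, Z. Li, and Z. Zhang, Well-posedness of the stochastic time-fractional diffusion and wave equations and inverse random source problems, arXiv:2212.14303.

\bibitem{LL} P. Li and Z. Li, An inverse random source problem for the fractional Helmholtz equation, arXiv:2602.19559.

\bibitem{LWZ} C. Liu, J. Wen, and Z. Zhang, Reconstruction of the time-dependent source term in a stochastic fractional diffusion equation, arXiv:1911.00304.

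\bibitem{NHZ} P. Niu, T. Helin, and Z. Zhang, An inverse random source problem in a stochastic fractional diffusion equation, arXiv:1810.03144.

\bibitem{PV} Y. Peres and B. Vir\'ag, Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process, Acta Math., 194 (2005), 1--35.

\bibitem{T} E. C. Titchmarsh, The zeros of certain integral functions, Proc. London Math. Soc. (2), 25 (1926), 283--302.

\bibitem{XLTK} G. Xu, H. Liu, L. Tong, and T. Kailath, A least-squares approach to blind channel identification, IEEE Trans. Signal Process., 43 (1995), 2982--2993.

\end{thebibliography}

\end{document}
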